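# On the Correspondence between ASPIC⁺ and DeLP: Counterexamples and a Short Proof of a Corrected Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** García, Prakken and Simari state that warrant in DeLP with grounded semantics is equivalent to justification in ASPIC⁺, provided that all ASPIC⁺ arguments are minimal and consistent and the two argument orderings coincide. They state this for three definitions of attack. This paper shows that the statement is false for each of the three. Under the same assumptions, it becomes true for all three if an ASPIC⁺ argument may be attacked on any argument built from its own defeasible rules. The proof is short and rests on one identity between characteristic functions. With no definition changed, the equivalence is proven under two further conditions, neither of which can be dropped. These hold for restricted rebut with a last-link ordering, and for all three definitions of attack if there are no strict rules.

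## 1 Introduction

ASPIC⁺ (Prakken 2010; Modgil and Prakken 2013) and DeLP (García and Simari 2004) build arguments from the same material but record them differently. ASPIC⁺ keeps the whole inference tree, while DeLP keeps only the defeasible rules and the conclusion. García, Prakken and Simari (2020), henceforth GPS, ask whether this affects which arguments are accepted once DeLP is given grounded semantics. Their main result says that it does not, if all ASPIC⁺ arguments are minimal and consistent and the orderings of the two systems coincide.

The aim of this paper was a simpler proof of that result at full strength. No such proof exists, since **the result is false as stated**. What we prove instead is the following, always under the assumptions of GPS.

- For each of their three definitions of attack, two ASPIC⁺ arguments can correspond to the same DeLP argument while only one of them is justified (Examples 3 and 4). So no change to DeLP's notion of warrant can restore the result.
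- If ASPIC⁺ adopts DeLP's notion of subargument, the equivalence holds for all three definitions of attack, with no further assumption (Proposition 5).
- With the original definitions, it holds under two further conditions, one on attack and one on the ordering (Proposition 6 and Corollary 7).

GPS reach their result through a lemma, four propositions and a sketched transformation of dialectical trees. Proposition 5 needs one lemma and three short steps. None of the results of GPS is used.

Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 compares the two notions of argument and gives the counterexamples. Section 5 proves the positive results.

## 2 History

Parsons and Cohen (2018) compare the design of the two systems. The formal equivalence is due to GPS, and we know of no other proof of it and no published correction. We follow the text and numbering of their arXiv version. The translation of arguments and the pairing of the attack relations used below are theirs.

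The observation that the two subargument relations differ is also theirs. A note left as a comment in the source file of their arXiv version points out that a strict rule can give a DeLP argument a subargument that its ASPIC⁺ counterpart lacks. The note adds that this can invalidate the transfer of attacks. Example 3 develops this observation into a counterexample to the equivalence itself. Example 4 has a different cause, involving preferences.

Merging interchangeable arguments without changing their status is a familiar idea. It underlies the cores of Amgoud, Besnard and Vesic (2014), and Chen, Liao and van der Torre (2024) relate two representations of arguments by bisimulation. The last step of our main proof is an instance of the rolling rule for fixpoints (see Davey and Priestley 2002), which we prove directly.

## 3 Formal Preliminaries

### 3.1 Abstract Argumentation Frameworks

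An *argumentation framework* (Dung 1995) is a set of arguments, possibly infinite, with a binary relation of *defeat*. Its *characteristic function* maps a set $S$ to the set of arguments all of whose defeaters are defeated by a member of $S$. The least fixpoint of this function is the *grounded extension*. It contains every undefeated argument, and none of its members defeats one of its members.

In the *grounded game* a proponent opens with an argument. The opponent replies to the proponent's last argument with any defeater. The proponent replies with a defeater that is not defeated back and that it has not moved before. A player who cannot move loses. The proponent has a winning strategy for $X$ iff $X$ is in the grounded extension (Prakken 1999; Modgil and Caminada 2009). Like GPS, we use this standard fact.

### 3.2 ASPIC⁺

Fix a language of ground literals, and let $-p$ be the complement of $p$. A *theory* consists of a set $\mathcal K$ of facts, a set $\mathcal R_s$ of strict rules $p_1,\dots,p_n\to p$ and a set $\mathcal R_d$ of defeasible rules $p_1,\dots,p_n\Rightarrow p$. We call $p$ the *head* of the rule, and allow $n=0$. The closure of a set $S$ of literals under $\mathcal R_s$ is written $Cl(S)$. A set is *consistent* if it contains no complementary pair.

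**Definition 1 [Arguments].** Each fact is an argument with itself as conclusion. If $A_1,\dots,A_n$ are arguments for the antecedents of a rule $r$ with head $p$, then $[A_1,\dots,A_n\to p]$ or $[A_1,\dots,A_n\Rightarrow p]$, according to the type of $r$, is an argument for $p$ with *top rule* $r$. The set of all arguments is $\mathcal A$.

We write $\mathtt{Conc}(A)$ for the conclusion of $A$, $\mathtt{Sub}(A)$ for the set of its subtrees including $A$, and $\mathtt{DefRules}(A)$ for the set of its defeasible rules. Thus every rule in $\mathtt{DefRules}(A)$ is the top rule of a member of $\mathtt{Sub}(A)$. Arguments are compared by an asymmetric relation $\prec$, where $B\prec A$ means that $B$ is strictly weaker than $A$.

**Definition 2 [Attack and defeat].** There are three alternative definitions of when $B$ *directly attacks* $A$:

1. *rebut* (restricted rebut): $\mathtt{Conc}(B)=-\mathtt{Conc}(A)$ and $A$ has a defeasible top rule;
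2. *u-rebut*: $\mathtt{Conc}(B)=-\mathtt{Conc}(A)$ and $\mathtt{DefRules}(A)\neq\emptyset$;
3. *dlp-rebut*: $Cl(\mathcal K\cup\{\mathtt{Conc}(B),\mathtt{Conc}(A)\})$ is inconsistent.

$B$ *defeats* $A$ iff $B$ directly attacks some $A'\in\mathtt{Sub}(A)$ with $B\not\prec A'$. An argument is *justified* iff it is in the grounded extension of $\mathcal A$ under defeat.

The definition of dlp-rebut in GPS mentions the conclusion of the whole attacked argument, whereas their proofs use that of the subargument. We follow the proofs. Example 3 refutes their result on either reading.

**Definition 3 [Simplified theories].** A theory is *simplified* iff every argument $A$ is

- *minimal*: no argument $A'$ for $\mathtt{Conc}(A)$ has $\mathtt{DefRules}(A')\subsetneq\mathtt{DefRules}(A)$; and
- *consistent*: $Cl(\mathcal K\cup\mathtt{Conc}(\mathtt{Sub}(A)))$ is consistent.

### 3.3 Defeasible Logic Programming: DeLP

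The program corresponding to a theory has the same facts and rules. For $R\subseteq\mathcal R_d$, let $Der(R)$ be the set of literals derivable from the facts, the strict rules and $R$. This is the least superset of $\mathcal K$ closed under $\mathcal R_s\cup R$.

**Definition 4 [DeLP arguments].** A *DeLP argument* is a pair $\langle R,p\rangle$ in which $R\subseteq\mathcal R_d$ is minimal such that $Der(R)$ contains $p$ and is consistent. The set of DeLP arguments is $\mathcal D$. A DeLP argument $\langle R',p'\rangle$ is a *subargument* of $\langle R,p\rangle$ iff $R'\subseteq R$.

**Definition 5 [DeLP attack, defeat and warrant].** There are three alternative definitions of when $\langle S,q\rangle$ *directly attacks* $\langle R,p\rangle$:

1. *a-rebut*: $q=-p$ and $p$ is the head of a rule in $R$;
2. *ua-rebut*: $q=-p$ and $R\neq\emptyset$;
3. *rebut*: $Cl(\mathcal K\cup\{q,p\})$ is inconsistent.

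$D_1$ *defeats* $D_2$ iff $D_1$ directly attacks a subargument $D'$ of $D_2$ with $D_1\not\prec D'$. An argument is *warranted* iff the proponent has a winning strategy for it in the grounded game, that is, iff it is in the grounded extension of $\mathcal D$.

This is the system DeLP$^{(GR)}$ of GPS, with two harmless rewordings. First, in (1) they require that $p$ is derived with a defeasible rule. This is the same condition, since by minimality every derivation of $p$ from $R$ applies every rule of $R$. Second, they distinguish proper defeat ($D'\prec D_1$) from blocking defeat (neither argument is weaker). As $\prec$ is asymmetric, these two cases together amount to $D_1\not\prec D'$.

## 4 Comparing the Argument Definitions

### 4.1 Arguments

An ASPIC⁺ argument $A$ *corresponds* to the pair
$$\tau(A)=\langle\mathtt{DefRules}(A),\mathtt{Conc}(A)\rangle .$$

**Lemma 1.** In a simplified theory, $\tau$ maps $\mathcal A$ onto $\mathcal D$. Moreover, if $\langle R,p\rangle\in\mathcal D$, then every argument $A$ for $p$ with $\mathtt{DefRules}(A)\subseteq R$ has $\tau(A)=\langle R,p\rangle$.

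*Proof.* For every $R\subseteq\mathcal R_d$ we have
$$Der(R)=\{\mathtt{Conc}(A)\mid A\in\mathcal A,\ \mathtt{DefRules}(A)\subseteq R\},\tag{1}$$
since by Definition 1 the right side is also the least superset of $\mathcal K$ closed under $\mathcal R_s\cup R$.

Let $A\in\mathcal A$ and $R=\mathtt{DefRules}(A)$. By (1) and the minimality of $A$, its conclusion is derivable from $R$ and from no proper subset of $R$. The consistent set $Cl(\mathcal K\cup\mathtt{Conc}(\mathtt{Sub}(A)))$ contains $\mathcal K$ and all heads of rules in $R$, and is closed under $\mathcal R_s$. It therefore contains $Der(R)$. So $\tau(A)\in\mathcal D$.

Now let $\langle R,p\rangle\in\mathcal D$. By (1) some argument $A$ for $p$ has $\mathtt{DefRules}(A)\subseteq R$. For every such $A$ we have $\tau(A)\in\mathcal D$, so the minimality of $R$ gives $\mathtt{DefRules}(A)=R$. ∎

### 4.2 Subarguments

We say that the *GPS assumptions* hold if

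- the theory is simplified;
- the orderings coincide, so that $B\prec A$ iff $\tau(B)\prec\tau(A)$; and
- the two systems use the attack definitions with the same number.

GPS also formulate the second assumption starting from DeLP arguments, which adds nothing because $\tau$ is onto. Their main result is the following.

**Claim 2** (GPS, Proposition 26). Under the GPS assumptions:

(i) a DeLP argument $D$ is warranted iff all $A$ with $\tau(A)=D$ are justified;

(ii) an ASPIC⁺ argument $A$ is justified iff $\tau(A)$ is warranted.

Since $\tau$ is onto, (ii) implies (i). The next two examples refute both parts for each definition of attack. In both examples $\mathcal K=\emptyset$, and Lemma 1 identifies the DeLP arguments.

**Example 3 (attack definitions 2 and 3).** Let all arguments be equally strong, and let
$$\mathcal R_d=\{\Rightarrow a;\ \Rightarrow b;\ \Rightarrow\neg x\},\qquad \mathcal R_s=\{a,b\to x;\ \ a,b\to y;\ \ x\to q;\ \ y\to q\}.$$
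There are seven arguments:
$$\begin{array}{lll}
A=[\Rightarrow a] & X=[A,B\to x] & Q_1=[X\to q]\\
B=[\Rightarrow b] & Y=[A,B\to y] & Q_2=[Y\to q]\\
N=[\Rightarrow\neg x]
\end{array}$$
Only $q$ has two arguments, and these have the same defeasible rules. The closure of the conclusions occurring in any one argument lies within $\{a,b,x,y,q\}$ or $\{\neg x\}$. So the theory is simplified.

Under either definition, the only direct attacks are those between $N$ and $X$. Hence $N$ defeats $X$ and $Q_1$, and $X$ defeats $N$. The remaining arguments $A,B,Y,Q_2$ are undefeated and defeat nothing, so they form the grounded extension. Thus $Q_2$ is justified and $Q_1$ is not, although $\tau(Q_1)=\tau(Q_2)$. This refutes (ii).

In DeLP, $\tau(X)$ is a subargument of $\tau(Y)$, since the two have the same rule set. So $\tau(N)$ defeats $\tau(X)$, $\tau(Y)$ and $\tau(Q_1)$, and is defeated by $\tau(X)$. The grounded extension is $\{\tau(A),\tau(B)\}$. Thus $\tau(Y)$ is not warranted, although its only corresponding argument $Y$ is justified. This refutes (i).

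**Example 4 (attack definition 1).** Let
$$\mathcal R_s=\{a\to c;\ \ b\to c;\ \ a,b,p\to q;\ \ n\to\neg p\}.$$
The defeasible rules are $\Rightarrow a$ and $c\Rightarrow p$ with priority 3, $\Rightarrow n$ with priority 2, and $\Rightarrow b$ and $\Rightarrow\neg q$ with priority 1. Both systems use the weakest-link ordering, in which the strength of an argument is the least priority of its defeasible rules. There are eleven arguments:
$$\begin{array}{llll}
A=[\Rightarrow a] & C_1=[A\to c] & P_1=[C_1\Rightarrow p] & Q_1=[A,B,P_1\to q]\\
B=[\Rightarrow b] & C_2=[B\to c] & P_2=[C_2\Rightarrow p] & Q_2=[A,B,P_2\to q]\\
N_0=[\Rightarrow n] & N=[N_0\to\neg p] & M=[\Rightarrow\neg q]
\end{array}$$
The two arguments for $c$ have incomparable sets of defeasible rules, as do the two for $p$. The two for $q$ have the same set. The closure of the conclusions occurring in any one argument lies within $\{a,b,c,p,q\}$, $\{n,\neg p\}$ or $\{\neg q\}$. So the theory is simplified.

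The only direct attacks are by $N$ on $P_1$ and $P_2$, and by $Q_1$ and $Q_2$ on $M$. Now $P_1$ has strength 3, $N$ has strength 2, and $P_2,Q_1,Q_2,M$ have strength 1. So $N$ defeats $P_2$ and $Q_2$ but not $P_1$ or $Q_1$, and both $Q_i$ defeat $M$. Since $N$ and $Q_1$ are undefeated, $Q_1$ is justified while $Q_2$ and $M$ are not. As $\tau(Q_1)=\tau(Q_2)$, this refutes (ii).

In DeLP the only defeater of $\tau(M)$ is $\tau(Q_1)$. The undefeated argument $\tau(N)$ defeats it on its subargument $\tau(P_2)$. So $\tau(M)$ is warranted although $M$ is not justified, which refutes (i). The two systems even reach opposite conclusions: ASPIC⁺ accepts $q$, and DeLP accepts $\neg q$.

In both examples the failure of (ii) is independent of how warrant is defined. Moreover, all their arguments are regular in the sense of Li, Cohen and Parsons (2017): no two distinct subarguments share a conclusion. So excluding circular or redundant arguments would not help.

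The examples also locate the gap in the original proof. In Example 3, $\tau(N)$ attacks $\tau(Y)$ but $N$ does not attack $Y$, contrary to Proposition 25 of GPS. In Example 4 the attack does transfer from $\tau(Q_1)$ to $Q_1$, but it lands on a stronger subargument and is no longer a defeat.

## 5 Correspondence Results

### 5.1 With DeLP's Notion of Subargument

The examples show that a repair must affect ASPIC⁺ or restrict the assumptions. We first keep the assumptions and let ASPIC⁺ use DeLP's subarguments.

**Definition 6 [Wide defeat].** $B$ *widely defeats* $A$ iff $B$ directly attacks some $A'\in\mathcal A$ with $\mathtt{DefRules}(A')\subseteq\mathtt{DefRules}(A)$ and $B\not\prec A'$. An argument is *widely justified* iff it is in the grounded extension of $\mathcal A$ under wide defeat.

**Proposition 5.** Under the GPS assumptions, for each of the three definitions of attack, $A$ is widely justified iff $\tau(A)$ is warranted. Hence $D$ is warranted iff all $A$ with $\tau(A)=D$ are widely justified.

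*Proof.* **Step 1.** *$\tau(B)$ directly attacks $D\in\mathcal D$ iff $B$ directly attacks some $A'$ with $\tau(A')=D$.*

For attack definitions 2 and 3 the conditions in the two systems are identical, and $\tau$ is onto. For definition 1, let $D=\langle R,p\rangle$. If $\tau(A')=D$ and $A'$ has a defeasible top rule, then that rule is in $R$ and has head $p$. Conversely, let $r\in R$ have head $p$. Any argument corresponding to $D$ has a subargument $A'$ with top rule $r$, and $\tau(A')=D$ by Lemma 1.

**Step 2.** *$\tau(B)$ defeats $\tau(A)$ iff $B$ widely defeats $A$.*

The subarguments of $\tau(A)$ are exactly the $\tau(A')$ with $\mathtt{DefRules}(A')\subseteq\mathtt{DefRules}(A)$. Now apply Step 1 and the coincidence of the orderings.

**Step 3.** Let $F$ be the characteristic function of $\mathcal A$ under wide defeat, and $G$ that of $\mathcal D$. Since $\tau$ is onto, Step 2 shows that the defeaters of $\tau(A)$ are the images of the wide defeaters of $A$. It also shows that a member of $\tau(S)$ defeats $\tau(B)$ iff a member of $S$ widely defeats $B$. So for every $S\subseteq\mathcal A$,
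$$F(S)=\tau^{-1}\bigl(G(\tau(S))\bigr).\tag{2}$$

If $F(S)=S$, then applying $\tau$ to (2) gives $\tau(S)=G(\tau(S))$, and substituting this in (2) gives $S=\tau^{-1}(\tau(S))$. If $G(T)=T$, then $\tau(\tau^{-1}(T))=T$ and (2) give $F(\tau^{-1}(T))=\tau^{-1}(T)$.

So $\tau$ and $\tau^{-1}$ are mutually inverse, inclusion-preserving maps between the fixpoints of $F$ and those of $G$. They therefore match the least fixpoints, which is the first assertion. The second follows since $\tau$ is onto. ∎

By Step 2, this bijection also preserves conflict-freeness and the property of defeating all outside arguments. Under the same assumptions it therefore matches the complete, preferred and stable extensions of the two frameworks as well.

### 5.2 With the Original Definitions

Every defeat is a wide defeat, since a subargument of $A$ uses only rules of $A$. By Step 2, the converse says exactly that DeLP defeats transfer to all corresponding ASPIC⁺ arguments, which is the step on which the proof of GPS relies. So Proposition 5 yields Claim 2 wherever that step is valid. We now give conditions that guarantee it.

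**Proposition 6.** Suppose that the GPS assumptions hold, together with the following conditions.

- **(C1)** Every directly attacked ASPIC⁺ argument has a defeasible top rule.
- **(C2)** If $A'$ and $A''$ have the same defeasible top rule, and the defeasible rules of both are contained in those of a single argument, then $B\prec A'$ iff $B\prec A''$, for every $B$.

Then defeat and wide defeat coincide, and both parts of Claim 2 hold.

*Proof.* Let $B$ directly attack $A'$, where $\mathtt{DefRules}(A')\subseteq\mathtt{DefRules}(A)$ and $B\not\prec A'$. By (C1) the top rule of $A'$ is defeasible, so it is also the top rule of some $A''\in\mathtt{Sub}(A)$. Then $A''$ has the same conclusion as $A'$ and a defeasible top rule. So $B$ directly attacks $A''$, under each of the three definitions. By (C2), $B\not\prec A''$. Hence $B$ defeats $A$. Now apply Proposition 5. ∎

Neither condition can be dropped, since Example 3 satisfies (C2) and Example 4 satisfies (C1). We do not claim that they are necessary for each individual theory.

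To state two special cases, let $\mathtt{LDR}(A)$ be the set of last defeasible rules of $A$. It is empty for a fact, and it is $\{r\}$ if $A$ has a defeasible top rule $r$. Otherwise it is the union of the sets for the immediate subarguments. We call $\prec$ a *last-link ordering* if whether $B\prec A$ depends only on $\mathtt{LDR}(B)$ and $\mathtt{LDR}(A)$. This includes the case without preferences. It also includes the simple ordering, which only ranks defeasible arguments below strict ones.

**Corollary 7.** Under the GPS assumptions, both parts of Claim 2 hold

(a) for attack definition 1, if the ASPIC⁺ ordering is a last-link ordering;

(b) for all three definitions of attack and any ordering, if $\mathcal R_s=\emptyset$.

*Proof.* (a) Condition (C1) is part of the definition of rebut. Condition (C2) holds because every argument with defeasible top rule $r$ has $\{r\}$ as its set of last defeasible rules.

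(b) An argument without a defeasible top rule is now a fact. A fact cannot be rebutted or u-rebutted. If $B$ dlp-rebutted it, then $\mathcal K\cup\{\mathtt{Conc}(B)\}$ would be inconsistent, contrary to the consistency of $B$. This proves (C1).

For (C2), let $A$ be any argument and $R=\mathtt{DefRules}(A)$. Take a derivation of $\mathtt{Conc}(A)$ from $\mathcal K$ and $R$ in which no literal is repeated. Justify each literal as a fact if it is one, and otherwise by a single rule. By Lemma 1, $R$ is minimal, so every rule of $R$ is used. Hence the rules of $R$ have distinct heads, none of which is a fact. By induction on its structure, an argument that uses only rules of $R$ is then determined by its conclusion. So $A'=A''$ in (C2). ∎

## 6 Conclusion

The equivalence stated by GPS fails because $\tau$ forgets information on which ASPIC⁺ defeat depends. It forgets which intermediate conclusions were drawn with strict rules, and which derivation supports each defeasible rule. Under the GPS assumptions, these are the only obstacles. If attacks may target any argument built from the same defeasible rules, the equivalence follows from identity (2) for all three definitions of attack. With the original definitions, it follows whenever (C1) and (C2) hold.

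We have not characterised the simplified theories for which Claim 2 holds. Nor have we studied how wide defeat affects the rationality postulates of Caminada and Amgoud (2007). Both questions are left for future research.
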